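\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\val}[1]{\langle #1\rangle}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\LN}{LN}

\title{One Transformer Block Computes Every Local Rule:\\Minimal Dimension and Optimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How large must a transformer block be to execute an arbitrary cellular-automaton
rule? Gray (2026) showed that model dimension 12, two heads and feedforward width
8 suffice for rules of radius 1. We treat every radius $r$, with $n=2r+1$ input
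bits and sizes independent of the sequence length. One head and model dimension
two always suffice, and neither number can be lowered. In dimension three, one
head and width $4^r-2$ suffice, so every radius-1 rule needs only two hidden
units. With more heads we determine the optimal width: for model dimension
$7\le d\le2^{n/4}$ and $d+n^3$ heads it is $\Theta(2^n/(nd))$. The lower bound
holds for arbitrary real weights, with softmax and both LayerNorms included. We
also show that rules compose across depth in dimension four, and that kernel
machines fail on held-out XOR under any convex classification loss and for any
held-out set. These results concern what a block can represent; they do not show
that training finds the representation.
\end{abstract}

\section{Introduction}

Whether transformers can do more than interpolate is partly a question about
which rules their basic unit can express. \citet{gray} studied it on cellular
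automata. His experiments show a small transformer recovering a truth-table entry
of XOR on which similarity-based predictors provably fail. His main constructive
result (Theorem~14 there) is that one standard block, with model dimension $d=12$,
$H=2$ heads and feedforward (FFN) width $m=8$, implements any Boolean rule of
radius~1.

That construction spends one head and two coordinates on each neighbour, and one
hidden unit on each row of the truth table. Extending it directly to $n=2r+1$
bits would take $n-1$ heads, dimension of order $n$, and $2^n$ hidden units. We
ask which of these costs are necessary.

The first two are not. One head in dimension two handles every radius, and this
is the exact minimum. The third cost can be cut by a factor of order $nd$, and
with polynomially many heads it cannot be cut further. At this optimum each FFN
weight stores on the order of $n$ truth-table entries. Table~\ref{tab:main}
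compares the bounds. We also strengthen the other half of Gray's separation, the
failure of kernel predictors.

\begin{table}[htbp]
\centering
\caption{Sizes that suffice for every rule on a ring of $W$ cells, with
$n=2r+1$. The lower bound applies for large $n$.}
\label{tab:main}
\small
\begin{tabular}{lcccc}
\toprule
 & Radius & Dimension & Heads & FFN width\\
\midrule
\citet{gray}, Theorem 14 & $1$ & $12$ & $2$ & $8$\\
Theorem~\ref{thm:three} at $r=1$ & $1$ & $3$ & $1$ & $2$\\
Theorem~\ref{thm:three} & any & $3$ & $1$ & $4^r-2$\\
Theorem~\ref{thm:two} & any & $2$ (minimal) & $1$ (minimal) & $3n4^n$\\
Theorem~\ref{thm:upper} & any & $7\le d\le2^{n/4}$ & $d+n^3$ & $64\cdot2^n/(nd)$\\
Lower bound, Corollary~\ref{cor:tight} & & $d\le2^{n/4}$ & $\le2^{n/2}$ & $\Omega(2^n/(nd))$\\
\midrule
$T$ blocks: \citet{gray}, Proposition 18 & $1$ & $2W+6$ & $2$ & $14$\\
$T$ blocks: Proposition~\ref{prop:depth} & any & $4$ & $1$ & $2^n-1$\\
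\bottomrule
\end{tabular}
\end{table}

\textbf{Why independence of length matters.} On a fixed ring there are finitely
many inputs, so a large enough FFN can memorise every pair of a row and a cell.
Such a network makes no use of the rule. All our sizes are independent of $W$.
Attention must therefore present a neighbourhood to the FFN in a reusable form,
although positions are encoded absolutely and softmax gives positive weight to
every cell.

\section{Related Work}

\textbf{Local rules in transformers.} Our starting point is \citet{gray}, whose
circular position code we reuse. \citet{kruglyak} detects a single motif in a
cyclic text with one head in dimension five, in a model with relative position
biases and without softmax or normalisation. \citet{kazemian} study in-context
learning of cellular automata, whereas our rule is stored in the weights.

\textbf{Packing a context into one head.} \citet{svete} represent $n$-gram models
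with one hard-attention head by writing the history in digits, which an
$(n-1)$-layer network then decodes. \citet{kajitsuka} show that one softmax head
distinguishes contexts and deduce memorisation with an FFN that grows with the
data set. Our one-head constructions share the idea of digit encoding. They add
the minimal dimension and a single hidden layer whose size does not depend on the
sequence length.

\textbf{Size bounds.} \citet{rajaraman} show that an attention-only layer computes
every $n$-bit function with $2^n$ heads in dimension $O(n)$, and that
$\Omega(2^n/n^2)$ heads are necessary. Their parity construction combines heads as
partial fractions in one scalar, and Lemma~\ref{lem:powers} uses a related device.
Our lower bound, like theirs and the VC bound of \citet{yang}, follows the
sign-counting method of \citet{warren} and \citet{goldberg}. The main new step is
a construction that meets the count for a full block.

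\textbf{Unions of half-spaces.} Building on the dyadic boxes of \citet{pach},
\citet{csikos} showed that unions of $m$ half-spaces in $\R^d$, $d\ge4$, shatter
some set of $\Omega(dm\log m)$ points. The switching network in
Theorem~\ref{thm:upper} is a version of their combinatorial idea. Their points
can be placed freely. Ours must be produced from all $2^n$ neighbourhoods by one
attention layer, with about one head per coordinate.

\textbf{Kernels on parity.} \citet{bengio} showed that Gaussian expansions need
exponentially many terms to represent parity. \citet{kowalczyk} proved
below-chance prediction when similarities depend only on class. \citet{gray}
treats similarity votes and Gaussian kernel regression with one point held out,
and \citet{daga} give an exact spectral criterion for kernel regression in that
setting. Theorem~\ref{thm:kernel} allows general convex losses and arbitrary
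held-out sets.

\section{Setup}

\subsection{Local rules}

Fix $r\ge1$, $n=2r+1$ and $W\ge n$. A \emph{row} is $x\in\{0,1\}^W$, indexed by
$\Z_W$. A \emph{rule} is a map $f:\{0,1\}^n\to\{0,1\}$, applied at cell $i$ to the
\emph{neighbourhood} $(x_{i-r},\dots,x_{i+r})$.

\subsection{Architecture}

We use Gray's post-LN encoder block, with the usual biases. The embedding is
$h_j=x_je+\pi_j\in\R^d$, with learned absolute position vectors $\pi_j$. A head
forms the average $\bar h_i$ of the $h_j$ with weights proportional to
$\exp((Qh_i+q)\cdot Kh_j)$, and outputs $V\bar h_i$. It has \emph{head dimension}
$d_h$ if $Q,K$ have $d_h$ rows and $V$ has rank at most $d_h$. The block computes
\[
u_i=\LN\Bigl(h_i+\sum_{a=1}^HV_a\bar h_i^{\,a}+c\Bigr),\qquad
\ell_i=w\cdot\LN'\bigl(u_i+M_2\ReLU(M_1u_i+b_1)+b_2\bigr)+b,
\]
where $M_1$ has $m$ rows. Each LayerNorm has its own gain and bias, and has the form
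\[
z\longmapsto\gamma\odot\frac{Pz}{\sqrt{\|Pz\|^2/d+\varepsilon}}+\beta .
\]
Here $P$ is the orthogonal projection onto $\one^\perp$, and $\varepsilon>0$ is
fixed, as in Gray's construction. The block \emph{implements} $f$ if, for every
row and cell, $\ell_i>0$ exactly when $f(x_{i-r},\dots,x_{i+r})=1$.

\section{Results}

Formal statements and complete proofs are in Appendix~\ref{app:proofs}.

\subsection{One head and two dimensions suffice}

\paragraph{Result 1: the smallest universal block.} Every rule is implemented with
$H=1$, $d=2$ and $m\le3n4^n$, and neither $H$ nor $d$ can be reduced
(Theorem~\ref{thm:two}). With $d=3$ the width drops to $4^r-2$
(Theorem~\ref{thm:three}). At radius~1 this improves all three of Gray's
parameters at once, from $(d,H,m)=(12,2,8)$ to $(3,1,2)$.

\subsection{The optimal width is of order $2^n/(nd)$}

\paragraph{Result 2: matching bounds.} For $7\le d\le2^{n/4}$, every rule is
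implemented with at most $d+n^3$ heads of dimension $7$ and width at most
$64\cdot2^n/(nd)$ (Theorem~\ref{thm:upper}). Conversely, any size that suffices for
all rules satisfies
\[
d\,(m+nH)=\Omega(2^n/n)
\]
(Theorem~\ref{thm:lower}). The width is therefore optimal up to an absolute
constant, even against blocks with $2^{n/2}$ heads. Once $d\ge14n^3$, the same
order is attained within the customary budget $Hd_h\le d$
(Corollary~\ref{cor:tight}).

\subsection{Rules compose in dimension four}

\paragraph{Result 3: depth.} Any $T$ successive rules are implemented by $T$
one-head blocks of dimension $4$ and width $2^n-1$
(Proposition~\ref{prop:depth}). Gray's composition uses dimension $2W+6$.

\subsection{Kernel machines fail under every convex loss}

\paragraph{Result 4: held-out XOR.} Train a Gaussian kernel machine, or one with a
mixture of such kernels, on any nonempty proper subset of the parity table. Use
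any convex loss that is decreasing at zero. Then its total margin on the held-out
entries is strictly negative (Theorem~\ref{thm:kernel}). In particular, a single
held-out entry is always misclassified. This covers support vector machines,
whose failure Gray reports but whose loss his theorems do not treat.

\section{Discussion}

\subsection{The mechanism: encoding in place of routing}

A head whose weights fall quickly with distance writes the whole neighbourhood
as the leading digits of one number. In dimension three, two coordinates locate
the cell on a circle and the third holds its bit. In dimension two there is no
separate coordinate for the bit. We fold the ring onto a parabola and let the
head report the \emph{displacements} of nearby ones.

The width bound uses the digits more fully. Several heads give the FFN the powers
of this number, so a hidden unit can evaluate a polynomial with order $d$ chosen
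roots. Each root is the end of a path through a switching network, and its digits
record the order-$n$ switches along the path. The switch settings are the entries
of the truth table.

\subsection{Limitations}

\begin{enumerate}
\item \textbf{Representation only.} We do not show that gradient descent finds
these blocks.
\item \textbf{Real weights.} The weights are finite, but their magnitude and
precision depend on $r$ and $W$ and are not optimised. The constructions use
$\varepsilon>0$.
\item \textbf{Remaining gaps.} The optimal width is attained with many heads, and
for $d<14n^3$ we do not meet the budget $Hd_h\le d$. With one head, our width is
within a factor $O(n)$ of the lower bound for $d=3$, and is roughly its square
for $d=2$.
\end{enumerate}

\section{Conclusion}

A single transformer block implements local Boolean rules of every radius. The
radius forces no growth in the number of heads or in the model dimension, whose
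minima are one and two. With polynomially many heads the cost of the rule falls
on the FFN, where $\Theta(2^n/n)$ weights are necessary and sufficient. Whether
one head can reach this number remains open.

\appendix
\section{Proofs}
\label{app:proofs}

In every limit below, $r$ and $W$ are fixed. There are finitely many rows and
cells, so convergence is uniform over them, and strict inequalities survive
small perturbations.

\subsection{From attention features to a full block}

A \emph{feature map} consists of an embedding $h_j=x_je+\pi_j$, some heads, and an
affine combination
\[
\psi_i=Ah_i+\sum_aV_a\bar h_i^{\,a}+c\in\R^k .
\]
A \emph{width-$m$ network} $\mathcal N:\R^k\to\R$ is an affine function plus a
linear combination of $m$ ReLUs of affine functions. The pair \emph{separates}
$f$ if $\mathcal N(\psi_i)$ is positive whenever the rule outputs $1$ at cell $i$,
and negative whenever it outputs $0$.

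\begin{lemma}[LayerNorm costs one dimension]
\label{lem:ln}
Suppose a feature map with $H$ heads, embedding dimension at most $d$ and
$k\le d-1$, together with a width-$m$ network, separates $f$. Then a block of size
$(d,H,m)$, with the same head dimensions, implements $f$.
\end{lemma}

\begin{proof}
Pad with zeros so that $h_j\in\R^d$ and $k=d-1$. After a small perturbation, $A$ has
rank $d-1$ and the affine part of $\mathcal N$ has gradient $v\ne0$. Let the columns
of $U\in\R^{d\times(d-1)}$ be an orthonormal basis of $\one^\perp$. Take $\xi$
outside the row space of $A$. Then $B=UA+\one\xi^\top$ is invertible and $PB=UA$.

For $\eta>0$, use the embedding $\eta Bh_j$ and multiply every $Q$ and $K$ on the
right by $(\eta B)^{-1}$. The attention weights are unchanged. Use value matrices
$UV_aB^{-1}$ and output bias $\eta Uc$. The input $z$ to the first LayerNorm then
satisfies $Pz=\eta U\psi_i$. With gain $\sqrt\varepsilon/\eta$ and zero bias,
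\[
U^\top u_i=\frac{\psi_i}{\sqrt{1+\eta^2\|\psi_i\|^2/(d\varepsilon)}}
\longrightarrow\psi_i\qquad(\eta\to0).
\]
Fix $\eta$ so that $\mathcal N(U^\top u_i)$ always has the correct sign. Put $w=Uv$
and let the FFN output
\[
\bigl(\mathcal N(U^\top u_i)-w\cdot u_i\bigr)\,w/\|w\|^2 .
\]
The linear terms cancel, so this takes $m$ hidden units. After the residual is
added, the inner product with $w$ is $\mathcal N(U^\top u_i)$. Give the last
LayerNorm unit gain and zero bias, and set $b=0$. Since $Pw=w$, the logit is a
positive multiple of $\mathcal N(U^\top u_i)$.
\end{proof}

\begin{lemma}[A zigzag labels disjoint intervals]
\label{lem:zigzag}
Let $M$ disjoint compact intervals carry labels in $\{0,1\}$. For
$z_1<\dots<z_{m+1}$ define
\[
Z(s)=s-z_1+2\sum_{l=1}^m(-1)^l\ReLU\Bigl(s-\frac{z_l+z_{l+1}}2\Bigr).
\]
With $m=M-1$, the $z_l$ can be chosen so that $Z$ is positive on the intervals
labelled $1$ and negative on the others. If $M\ge2$, then $m=M-2$ suffices unless
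the labels read $1,0,1,0,\dots$ from the left.
\end{lemma}

\begin{proof}
The slope of $Z$ alternates between $1$ and $-1$, turning halfway between
consecutive $z_l$. So $Z$ is negative to the left of $z_1$ and changes sign exactly
at the $z_l$. Place one zero in each gap where the label changes, and one before
the first interval if its label is $1$. Place spare zeros after the last interval.
At most $M$ zeros are needed, with equality only in the excepted case.
\end{proof}

\paragraph{Ranked weights.} Let $\theta_j=2\pi j/W$ and use the \emph{circle embedding}
\[
h_j=(x_j,\cos\theta_j,\sin\theta_j,\cos2\theta_j,\sin2\theta_j,
\cos3\theta_j,\sin3\theta_j).
\]
Let $\tau$ be a trigonometric polynomial of degree at most $3$ with distinct values
at $\theta_0,\dots,\theta_{W-1}$. By the angle-subtraction formulas,
$\alpha\tau(\theta_j-\theta_i)$ is the score of a head, up to an irrelevant
constant. Rank the offsets $\kappa_1,\dots,\kappa_W\in\Z_W$ by decreasing
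$\tau(\theta_\kappa)$. For $\alpha>0$, let $a_1>\dots>a_W$ be their softmax weights,
which do not depend on $i$. For a bit string $\xi$ of length at most $W$, padded
with zeros, write $\val\xi=\sum_la_l\xi_l$. The head's average of the first
coordinate is
\[
L=\val{(x_{i+\kappa_1},\dots,x_{i+\kappa_W})}.
\]
As $\alpha\to\infty$ we have $a_{l+1}/a_l\to0$. Hence $\val\cdot$ eventually
preserves lexicographic order, and
\begin{equation}
\label{eq:digits}
|\val\xi-\val{\xi'}|=
\begin{cases}
(1+o(1))\,a_l&\text{if $\xi,\xi'$ first differ at place $l$},\\
o(a_l)&\text{if they agree in the first $l$ places}.
\end{cases}
\end{equation}
Suppose $\xi$ begins with $g\in\{0,1\}^s$, and for each other $g'\in\{0,1\}^s$ let
$\xi^{g'}$ be any string beginning with $g'$. Exactly $2^{s-l}$ of the $g'$ first
differ from $g$ at place $l$, so
\begin{equation}
\label{eq:product}
\prod_{g'\ne g}|\val\xi-\val{\xi^{g'}}|=(1+o(1))\,\Pi_s,
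\qquad \Pi_s:=\prod_{l=1}^sa_l^{2^{s-l}} .
\end{equation}
The quantity $\Pi_s$ does not depend on $g$.

Our basic choice is $\tau_0(\theta)=\cos(\theta-\pi/(2W))$, which peaks a quarter of
a cell to the right of the query. It has distinct values, ranks the offsets as
$0,1,-1,2,-2,\dots$, and needs only the first three coordinates of the embedding.

\subsection{One head implements any local rule}

\begin{theorem}[Dimension three]
\label{thm:three}
For all $r\ge1$ and $W\ge2r+1$, every radius-$r$ rule is implemented by a block with
$d=3$, $H=1$ and $m=4^r-2$.
\end{theorem}

\begin{proof}
Use $\tau_0$ with large $\alpha$, and the two features $(x_i,L)$. For a fixed centre
bit $c$, the values of $L$ lie in $M=4^r$ disjoint intervals, one per neighbourhood.
They are ordered lexicographically by $(x_{i+1},x_{i-1},\dots,x_{i+r},x_{i-r})$.
Label them by $f$.

Suppose neither value of $c$ gives the labels $1,0,1,0,\dots$. Then
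Lemma~\ref{lem:zigzag} supplies zeros $z_1^c<\dots<z_{M-1}^c$ for each $c$.
Substituting $z_l=(1-x_i)z_l^0+x_iz_l^1$ in $Z(L)$ gives a network of width $M-2$ in
$(x_i,L)$ that separates $f$. If neither value of $c$ gives $0,1,0,1,\dots$, apply
this to $1-f$ and negate the network.

Otherwise both alternating sequences occur, so $f$ is $x_i\oplus x_{i-r}$ or its
complement. Replace $\tau_0(\theta)$ by $\tau_0(-\theta)$. Now $x_{i-r}$ is the
second-last digit, the labels come in equal pairs, and the first case applies.
Lemma~\ref{lem:ln} completes the proof.
\end{proof}

For dimension two we first place the ring on a line. Given reals $t_j$, define the
\emph{displacement set} of a row at cell $i$, and its \emph{near part}, by
\[
S=\{t_j-t_i:x_j=1\},\qquad S^0=S\cap(-2r-\tfrac12,\,2r+\tfrac12).
\]

\begin{lemma}[Folding the ring]
\label{lem:fold}
There are distinct rationals $t_j$, $j\in\Z_W$, with the following properties.
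\begin{enumerate}
\item Each $t_j-t_i$ has absolute value less than $W$ and is within $1/8$ of an integer.
\item The set $S^0$ determines the neighbourhood of $i$, without knowledge of $i$.
If $S^0$ is empty, the neighbourhood is zero.
\item Over all rows and cells, $S^0$ takes at most $(12r+2)2^{4r+1}$ values.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $p(j)=2j$ for $0\le j<W/2$ and $p(j)=2(W-j)-1$ for $W/2\le j<W$. This is a
bijection onto $\{0,\dots,W-1\}$, and adjacent cells of the ring have values
differing by at most $2$. Call $j$ \emph{interior} if $2r\le p(j)<W-2r$. Colour
interior cells by $p(j)\bmod(4r+2)$, and give every other cell a colour of its own.
Number the colours $1,2,\dots$, write $c(j)$ for the colour of $j$, and set
\[
t_j=p(j)+2^{-c(j)-2}.
\]
Property 1 is immediate. Moreover $t_j-t_i$ rounds to $p(j)-p(i)$, and lies in the
near range exactly when $|p(j)-p(i)|\le2r$. That range includes the whole
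neighbourhood of $i$.

If $S^0\subseteq\{0\}$, all neighbours of $i$ are zero, and $x_i=1$ exactly when
$0\in S^0$. Otherwise take a nonzero $t_j-t_i\in S^0$. The colours of $i$ and $j$
differ, and a nonzero difference of two powers of two determines both powers. So
this element determines $c(i)$. The colour determines $p(i+k)-p(i)$ for all
$|k|\le r$. Indeed, a private colour identifies $i$, while for an interior cell this
difference is $2k$ or $-2k$ according as $p(i)$ is even or odd. Finally, $x_{i+k}=1$
exactly when some element of $S^0$ rounds to $p(i+k)-p(i)$. This proves property 2.

The set of all near displacements $t_j-t_i$ at a cell has at most $4r+1$ elements.
It depends only on $p(i)\bmod(4r+2)$ when $4r\le p(i)<W-4r$, and at most $8r$ cells
remain. Thus $S^0$ is a subset of one of at most $12r+2$ such sets.
\end{proof}

\begin{theorem}[Dimension two is sufficient and necessary]
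\label{thm:two}
For all $r\ge1$ and $W\ge n=2r+1$, every radius-$r$ rule is implemented by a block
with $d=2$, $H=1$ and $m\le3n4^n$. No block with $d=1$ implements a nonconstant
rule, and no block with $H=0$ implements a rule that depends on a neighbour.
\end{theorem}

\begin{proof}
If $d=1$ then $P=0$ and the logit is constant. If $H=0$ then $\ell_i$ depends only on
$i$ and $x_i$. We turn to the construction.

\emph{Step 1: a scalar summary.} Take the $t_j$ of Lemma~\ref{lem:fold} and an
irrational $\zeta\in(0,1/8)$. Below, ``closer'' means closer to $\zeta$. Distinct
displacements are at distinct distances from $\zeta$, and every near displacement is
closer than every other one. The \emph{leader} of a nonempty set $S$ of
displacements is its closest element. Define
\[
\mu(S)=\frac{\sum_{\Delta\in S}\Delta\,\omega(\Delta)}{\sum_{\Delta\in S}\omega(\Delta)},
\qquad \omega(\Delta)=e^{-\alpha(\Delta-\zeta)^2}.
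\]
As $\alpha\to\infty$, $\mu(S)$ tends to the leader.

Group the nonempty displacement sets into classes. Those with the same nonempty
near part form one class. Those with empty near part form two \emph{outer} classes,
according to the sign of the leader. Each class determines the neighbourhood, and
there are at most $(12r+2)2^{4r+1}+2\le3n4^n$ classes.

\emph{Step 2: the classes occupy disjoint intervals.} Let $S,S'$ be in different
classes. We show that, for large $\alpha$, the sign of $\mu(S)-\mu(S')$ is nonzero and
depends only on the two classes. The outer classes lie respectively below and above
all others. Each remaining class determines its leader, so the claim is also clear
when the leaders differ.

Suppose both leaders equal $\Delta_1$. Let $\Delta_*$ be the closest element of
$S^0\triangle S'^0$, say $\Delta_*\in S$. It is also the closest element of
$S\triangle S'$. Let $C$ consist of the elements of $S$ closer than $\Delta_*$. These
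are also the elements of $S'$ closer than $\Delta_*$, and $\Delta_1\in C$. Then
\[
\mu(S)-\mu(C)
=\frac{\sum_{\Delta\in S\setminus C}(\Delta-\mu(C))\,\omega(\Delta)}
{\sum_{\Delta\in S}\omega(\Delta)}
=(\Delta_*-\Delta_1+o(1))\frac{\omega(\Delta_*)}{\omega(\Delta_1)} .
\]
The same identity gives $\mu(S')-\mu(C)=o(\omega(\Delta_*)/\omega(\Delta_1))$. So
$\mu(S)-\mu(S')$ eventually has the sign of $\Delta_*-\Delta_1\ne0$, which depends
only on the classes. Fix an $\alpha$ that works for all pairs.

\emph{Step 3: one head computes the summary.} For $\delta>0$ use the embedding
\[
h_j=(x_j-\delta t_j^2,\ t_j),
\]
the key $h_j$, and the query $\alpha(1/\delta,\,2(t_i+\zeta))$, which is affine in
$h_i$. Up to a term independent of $j$, the score is
\[
\alpha x_j/\delta-\alpha(t_j-t_i-\zeta)^2 .
\]
Take the single feature
$\psi_i=(\bar h_i)_2-(h_i)_2+3W\bigl(1-(\bar h_i)_1\bigr)$.
For a nonzero row, attention concentrates on the ones as $\delta\to0$, so
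$\psi_i\to\mu(S)\in(-W,W)$. For the zero row, $\psi_i>2W$. We add that row to the upper
outer class, whose neighbourhood is also zero. For small $\delta$, the values of
$\psi_i$ on different classes therefore lie in disjoint intervals. Apply
Lemmas~\ref{lem:zigzag} and~\ref{lem:ln}.
\end{proof}

\subsection{A block of optimal width}

All feature maps in this subsection use the circle embedding and heads of
dimension $7$. They can be added or concatenated by pooling their heads. We say that
$D$ heads \emph{approximate} a vector function of $(x,i)$ if feature maps with $D$
heads come arbitrarily close to it.

\begin{lemma}[Heads compute polynomials in the digit sum]
\label{lem:powers}
Fix $\tau$ and $\alpha$. Then $D$ heads approximate any vector of polynomials in $L$
of degree at most $D$.
\end{lemma}

\begin{proof}
For $\mu\ge0$, use the query bias to add $x_j\log(1+\mu)$ to the score. The average of
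the first coordinate becomes $(1+\mu)L/(1+\mu L)$. So one head gives $L/(1+\mu L)$,
whose $l$-th derivative in $\mu$ at $0$ is $(-1)^ll!\,L^{l+1}$. Use $D$ heads with
$\mu=0,\nu,\dots,(D-1)\nu$. As $\nu\to0$, their suitably scaled forward differences
converge to $L,\dots,L^D$. Take affine combinations. Each value matrix reads one
coordinate, so it has rank at most one.
\end{proof}

\begin{lemma}[Heads compute functions of three arcs]
\label{lem:arcs}
Let $I\subsetneq\Z_W$ be a union of at most three arcs of consecutive offsets, with
$|I|=s\ge1$. Then $2^s-1$ heads approximate any vector function $\Psi$ of
$(x_{i+\kappa})_{\kappa\in I}$.
\end{lemma}

\begin{proof}
For each maximal arc of $I$, some function $\cos\beta-\cos(\theta-\varphi)$ is negative
at the cells of that arc and positive at all other cells. Minus the product of these
functions has degree at most $3$, is positive on $I$, and is negative off $I$. Add a
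small multiple of $\tau_0$ to make all $W$ values distinct; only finitely many
multiples fail. The resulting $\tau$ ranks the offsets in $I$ first.

For $y\in\{0,1\}^s$, in rank order, let
\[
\Lambda_y(L)=\prod_{y'\ne y}\frac{L-\val{y'}}{\val y-\val{y'}} .
\]
Suppose the actual bits on $I$ are $g$, and $y\ne g$. Applying \eqref{eq:product} to
numerator and denominator, and then \eqref{eq:digits}, gives
\[
|\Lambda_y(L)|=(1+o(1))\frac{|L-\val g|}{|L-\val y|}\longrightarrow0
\qquad(\alpha\to\infty).
\]
The Lagrange polynomials sum to $1$, so $\Lambda_g(L)\to1$. Hence
$\sum_y\Psi(y)\Lambda_y(L)\to\Psi(g)$. Fix a large $\alpha$ and apply
Lemma~\ref{lem:powers} with $D=2^s-1$.
\end{proof}

\begin{theorem}[Width $O(2^n/(nd))$ suffices]
\label{thm:upper}
Let $W\ge n=2r+1$ and $7\le d\le2^{n/4}$. Every radius-$r$ rule is implemented by a
block of model dimension $d$, with at most $d+n^3$ heads of dimension $7$ and FFN
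width at most $64\cdot2^n/(nd)$.
\end{theorem}

\begin{proof}
\emph{Step 1: split the neighbourhood.} Let $G=2^s$, $s\ge0$, be the largest power of
two with $2G+4\le d$. Then $d<4G+4\le8G$. Put $\lambda=\lfloor\log_2(n/2)\rfloor$ and
$k=n-\lambda-s$. Since $\lambda+s\le\log_2n+n/4-2\le n/2$, we have
\[
n/4<2^\lambda\le n/2\le k .
\]
The top-ranked offsets of $\tau_0$ always form an arc. Translate $\tau_0$ by a whole
number of cells so that its top $s+k$ offsets are $-r+\lambda,\dots,r$. Read these
bits in rank order as a \emph{group} $g\in\{0,1\}^s$ followed by a \emph{node}
$z\in\{0,1\}^k$. Read the $\lambda$ leftmost bits of the neighbourhood as a
\emph{level} $t\in\{1,\dots,2^\lambda\}$. We write the rule as $f(t,g,z)$.

\emph{Step 2: store the rule in switches.} For $c\in\{0,1\}$, a group $g$ and
$1\le t\le k$, define a map $\rho_t^{c,g}$ on $\{0,1\}^k$. It flips bit $t$ of $v$ if
\[
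t\le2^\lambda\quad\text{and}\quad
f\bigl(t,g,(v_1,\dots,v_{t-1},c,v_{t+1},\dots,v_k)\bigr)=1,
\]
and otherwise fixes $v$. The condition ignores $v_t$, so this map is a bijection. For
a start $y\in\{0,1\}^k$, let
\[
b^{c,g}(y)=\rho_k^{c,g}\circ\dots\circ\rho_1^{c,g}(y).
\]
We claim that $f(t,g,z)=1$ if and only if some pair $(c,y)$ passes both tests below:
\begin{itemize}
\item[(A)] $z$ and $b^{c,g}(y)$ agree in the first $t$ places;
\item[(B)] the string $q=(z_t,z_k,z_{k-1},\dots,z_{t+1},1-z_t)$, of length $k-t+2$, is a
prefix of $\sigma=(c,y_k,\dots,y_1)$.
\end{itemize}
Bit $l$ can change only at step $l$. So the state after step $t$ consists of the first
$t$ bits of $b^{c,g}(y)$ followed by the last $k-t$ bits of $y$. The two tests together
say that this state is $z$, that $z_t=c$, and that step $t$ flipped its bit. These
facts imply $f(t,g,z)=1$. Conversely, if $f(t,g,z)=1$, take $c=z_t$ and
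$y=(\rho_t^{c,g}\circ\dots\circ\rho_1^{c,g})^{-1}(z)$. Both tests then pass.

\emph{Step 3: one hidden unit performs both tests.} Put $\omega_t=a_{s+t}$. For each
$(c,y)$ define a polynomial of degree $2G$,
\[
R_{c,y}(L)=\Pi_s^{-2}\prod_{g'\in\{0,1\}^s}
\bigl(L-\val{(g',b^{c,g'}(y))}\bigr)^2 .
\]
On an input with group $g$, equation \eqref{eq:product} gives
$R_{c,y}(L)=(1+o(1))\bigl(L-\val{(g,b^{c,g}(y))}\bigr)^2$. By \eqref{eq:digits} we can
fix $\alpha$ so that, in all cases,
\[
R_{c,y}(L)\le\omega_t^2/9\ \text{ if (A) holds},\qquad
R_{c,y}(L)\ge\omega_t^2/2\ \text{ otherwise}.
\]
For a bit string $\xi$ write $[\xi]=\sum_l\xi_l4^{-l}$, and set
$E_{c,y}=16^{k-t+2}([\sigma]-[q])^2$. Since $\sum_{l>j}4^{-l}=4^{-j}/3$,
\[
E_{c,y}\le1/9\ \text{ if (B) holds},\qquad E_{c,y}\ge4/9\ \text{ otherwise}.
\]
Both $R_{c,y}$ and $E_{c,y}$ are nonnegative. Therefore
\[
N_{c,y}=\omega_t^2\bigl(\tfrac13-E_{c,y}\bigr)-R_{c,y}(L)
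\]
is at least $\omega_t^2/9\ge\omega_k^2/9$ when both tests pass, and is negative
otherwise. By Step~2,
\begin{equation}
\label{eq:net}
\sum_{c,y}\ReLU(N_{c,y})-\omega_k^2/18
\end{equation}
is positive when $f=1$ and negative when $f=0$.

\emph{Step 4: attention supplies the features.} Define
\[
\chi_1=\omega_t^2\,16^{k-t+2},\qquad\chi_2=\chi_1[q],\qquad
\chi_3=\omega_t^2/3-\chi_1[q]^2 .
\]
Then $N_{c,y}=\chi_3+2[\sigma]\chi_2-[\sigma]^2\chi_1-R_{c,y}(L)$. So \eqref{eq:net} is a
network of width $2^{k+1}$ in the $2G+3\le d-1$ features
$L,\dots,L^{2G},\chi_1,\chi_2,\chi_3$.

Lemma~\ref{lem:powers} approximates the powers of $L$ with $2G\le d$ heads. The $\chi_l$
do not depend on $g$, and for fixed $t$ they have degree at most two in $z$. Hence
$(\chi_1,\chi_2,\chi_3)$ is a sum of $\binom k2$ vector functions, each depending on the
level bits and two node bits. Those offsets form at most three arcs. By
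Lemma~\ref{lem:arcs}, at most $\binom k22^{\lambda+2}\le n^3$ further heads approximate
the sum. A sufficiently accurate approximation preserves the sign of \eqref{eq:net}.
Lemma~\ref{lem:ln} now gives a block of width
\[
2^{k+1}=\frac{2\cdot2^n}{2^\lambda G}\le\frac{64\cdot2^n}{nd}.\qedhere
\]
\end{proof}

\subsection{The matching lower bound}

We use the bound of \citet{warren} in the form given by \citet{goldberg}: $M\ge v$ real
polynomials of degree at most $D\ge1$ in $v$ variables realise at most $(8eDM/v)^v$
sign vectors in $\{-,0,+\}^M$. Repeating each polynomial $v$ times gives the bound
$(8eDM)^v$ for every $M\ge1$.

\begin{theorem}[Counting the rules of a block]
\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $W\ge n=2r+1$
and $d,H,m\ge1$. If every radius-$r$ rule is implemented by a block of size $(d,H,m)$,
with any head dimensions and any real weights, then $d(m+nH)\ge c_02^n/n$.
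\end{theorem}

\begin{proof}
We may assume $m,H\le2^n$. Consider cell $0$, and set $x_0$ and all cells outside its
neighbourhood to zero. This leaves $N=2^{n-1}$ inputs, and all $2^N$ labellings of
them must be realised.

The queries at cell $0$ are now constant, and each summand of a softmax numerator or
denominator depends on at most one bit. So the input to the first LayerNorm is
\[
z=z_0+\sum_{a=1}^H\frac{A_a(x)}{B_a(x)},
\]
where $A_a$ and $B_a$ are affine in the $n-1$ free bits and $B_a>0$. Treat $z_0$, the
coefficients of these affine maps, and all LayerNorm, FFN and readout parameters as
independent variables. Their number is $v=O(d(m+nH))$.

Fix an input and put $\sigma=(\|Pz\|^2/d+\varepsilon)^{1/2}$. Clearing denominators
writes $\sigma^2$ as a ratio of two polynomials of degree $O(H)$, both positive for
every actual block. Call a quantity \emph{tame} if it equals $(p+q\sigma)/s$ for
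polynomials $p,q,s$ of degree $O(H)$, with $s$ positive for every actual block. Its sign
is determined by the signs of three polynomials of degree $O(H)$, namely $p$, $q$ and
the numerator of $p^2-q^2\sigma^2$.

Since $1/\sigma=\sigma/\sigma^2$, the coordinates of $u_0$ are tame with a common
denominator, and so are the $m$ preactivations. Thus $3mN$ polynomials determine which
units are active on which inputs. There are at most $(CHmN)^v$ such patterns, for an
absolute constant $C$.

Fix one pattern. The input $z'$ to the last LayerNorm now has tame coordinates with a
common denominator, so $\sigma'^2=\|Pz'\|^2/d+\varepsilon$ is tame. The logit has the
sign of $X+Y\sigma'$, where $X=w\cdot(\gamma'\odot Pz')$ and $Y=w\cdot\beta'+b$. This sign
is determined by those of the tame quantities $X$, $Y$ and $X^2-Y^2\sigma'^2$. Hence $9N$
polynomials determine the labelling, and the pattern yields at most $(CHN)^v$
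labellings.

Altogether $2^N\le(CHmN)^{2v}=2^{O(nv)}$, which is the claim.
\end{proof}

\begin{corollary}[The optimal width]
\label{cor:tight}
Let $n$ be sufficiently large, $W\ge n$ and $d\le2^{n/4}$. The least FFN width that
suffices for every rule is $\Theta(2^n/(nd))$, with absolute constants, in each of
the following settings:
\begin{enumerate}
\item $d\ge7$, with $H$ heads of dimension at least $7$ and $d+n^3\le H\le2^{n/2}$;
\item $d\ge14n^3$, with $H$ and $d_h$ chosen freely subject to $Hd_h\le d$.
\end{enumerate}
The lower bound holds for all $d\le2^{n/4}$ and $H\le2^{n/2}$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $m\ge c_02^n/(nd)-nH$. The first term is at least
$c_02^{3n/4}/n$ and the second is at most $n2^{n/2}$, which proves the lower bound. The
first upper bound is Theorem~\ref{thm:upper}. For the second, take the feature map
constructed there for $d'=\lfloor d/14\rfloor\ge n^3$, and apply Lemma~\ref{lem:ln} in
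dimension $d$. It has at most $2d'\le d/7$ heads of dimension $7$, and the width is at
most $64\cdot2^n/(nd')$.
\end{proof}

\subsection{Composition across depth}

\begin{proposition}[$T$ steps in dimension four]
\label{prop:depth}
Let $f_1,\dots,f_T$ be radius-$r$ rules and $W\ge n$. There is a stack of $T$ blocks with
$d=4$, $H=1$ and $m=2^n-1$, followed by one affine readout, whose logit at cell $i$ is
positive exactly when applying $f_1,\dots,f_T$ in turn leaves a $1$ at $i$.
\end{proposition}

\begin{proof}
First omit LayerNorm, and encode a row by the tokens
$(x_j,\cos\theta_j,\sin\theta_j)\in\R^3$. Consider one rule $f$. Let the head given by
$\tau_0$ add $L$ to the first coordinate. If the neighbourhood in rank order is
$y\in\{0,1\}^n$, that coordinate is now within $o(a_n)$ of the node $s_y=y_1+\val y$.
Distinct nodes are at least $(1-o(1))a_n$ apart.

Let $J$ interpolate the bounded values $f(y)-s_y$ linearly between the nodes. Make it
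constant to the left of the first node, and extend its last piece to the right. Then
$J$ is a constant plus $2^n-1$ ReLU terms, and its slopes are $O(1/a_n)$. Let the FFN
add $J$ of the first coordinate to that coordinate. The result is $f(y)+o(1)$ as
$\alpha\to\infty$. So one block maps the code of each row arbitrarily close to the code
of its successor.

Blocks are continuous maps. We can therefore choose them from last to first, each
accurately enough for those after it, so that the final first coordinate minus $1/2$
is nonzero and has the required sign.

To restore LayerNorm, let $U\in\R^{4\times3}$ have orthonormal columns spanning
$\one^\perp$. Represent each state $\xi\in\R^3$ by $\eta U\xi$, and change the coordinates
of all affine maps accordingly. With gain $\sqrt\varepsilon$ and zero bias, LayerNorm
acts as $\xi\mapsto\xi/\sqrt{1+\eta^2\|\xi\|^2/(4\varepsilon)}$. This tends to the
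identity uniformly on bounded sets as $\eta\to0$, so a small $\eta$ preserves all
final signs.
\end{proof}

\subsection{Kernel machines on held-out parity}

Here $n\ge1$ is arbitrary, $X=\{0,1\}^n$ and $y(x)=(-1)^{x_1+\dots+x_n}$.

\begin{theorem}[Any convex loss, any held-out set]
\label{thm:kernel}
Let $K$ be a positive definite kernel matrix on $X$ whose smallest eigenvalue $\lambda$
is simple, with eigenvector $y$. Let $\emptyset\ne T\subsetneq X$, and let
$\phi:\R\to\R$ be convex with right derivative $\phi'_+(0)<0$. Suppose $(g,b)$ minimises
\[
\sum_{q\in T}\phi\bigl(y(q)(g(q)+b)\bigr)+\tfrac12\,g^\top K^{-1}g
\]
over $g\in\R^X$, with the intercept $b$ either free or fixed at zero. Then
\[
\sum_{p\notin T}y(p)\bigl(g(p)+b\bigr)<0 .
\]
\end{theorem}

\begin{proof}
Put $Y=\operatorname{diag}(y)$, $u=Y(g+b\one)$ and $\Gamma=YKY$. The smallest eigenvalue of
$\Gamma$ is $\lambda$, and its eigenspace is spanned by $\one$. By first-order optimality
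there is $\alpha\in\R^X$, vanishing off $T$, such that
\[
-\alpha_q\in\partial\phi(u_q)\quad(q\in T),\qquad
u=\Gamma\alpha+by,\qquad b\,\alpha^\top y=0 .
\]
If $\alpha=0$, each $u_q$ with $q\in T$ minimises $\phi$ and is therefore positive. Since
$u=by$ sums to zero on $X$, the claim follows.

Let $\alpha\ne0$ and put $\alpha_*=-\phi'_+(0)>0$. Monotonicity of subgradients gives, for
$q,q'\in T$,
\[
(\alpha_q-\alpha_*)u_q\le0,\qquad(\alpha_q-\alpha_{q'})(u_q-u_{q'})\le0 .
\]
Let $\bar\alpha$ be the mean of $\alpha$ on $T$. Summing the two inequalities gives
$\alpha^\top u\le\alpha_*\sum_Tu$ and $\alpha^\top u\le\bar\alpha\sum_Tu$. As
$\alpha^\top u=\alpha^\top\Gamma\alpha>0$, we obtain first $\sum_Tu>0$ and then
$\bar\alpha>0$.

The pairwise inequality also holds with $v=u-\lambda\alpha$ in place of $u$. Hence
\[
\bar\alpha\sum_Tv\ \ge\ \alpha^\top v=\alpha^\top(\Gamma-\lambda I)\alpha>0 ,
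\]
where strictness holds because $\alpha$ is nonzero and vanishes off $T$, so it is not
constant. On the other hand $\sum_Xv=\one^\top(\Gamma-\lambda I)\alpha+b\sum_Xy=0$. Thus
$v$ has negative sum off $T$, where it equals $u$.
\end{proof}

\begin{corollary}[Gaussian kernels and their mixtures]
Theorem~\ref{thm:kernel} applies to
$K(x,q)=\int\prod_j\rho_j^{|x_j-q_j|}\,d\mu(\rho)$, where $\mu$ is any finite nonnegative
measure on $[0,1]^n$ with positive mass on $(0,1)^n$.
\end{corollary}

\begin{proof}
For $S\subseteq\{1,\dots,n\}$, the character $(-1)^{\sum_{j\in S}x_j}$ is an eigenvector
with eigenvalue $\int\prod_{j\in S}(1-\rho_j)\prod_{j\notin S}(1+\rho_j)\,d\mu$. These
eigenvalues are positive, and the one for $S=\{1,\dots,n\}$ is strictly smallest.
\end{proof}

With one held-out point and $b=0$, the loss $\phi(u)=-u$ recovers Gray's Theorem~2,
apart from its case of constant weights. The loss $\phi(u)=(1-u)^2/(2\sigma^2)$ recovers
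his Theorem~4. The hinge and logistic losses give the same conclusion for support
vector machines and kernel logistic regression.

\end{document}
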